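# Three Attention Layers Translate Every ReLU Network, and Two Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal depth in the ReLU-to-attention translation theorem of Hu, Lu, Lee and Liu. Their theorem simulates a depth-$K_f$ ReLU network by $3K_f$ softmax attention layers whose head count, width and value norms do not depend on the accuracy $\epsilon$. We show that three layers suffice for every ReLU network and that two do not. For a convolution followed by max pooling, two layers with any fixed number of heads need value weights of size $\exp(\epsilon^{-\Omega(1)})$, whatever the width and temperature. Padding can replace the third layer, and the number of tokens required is of the order of the input dimension.

## 1 Introduction

We ask how many attention layers it takes to translate a ReLU network. Hu, Lu, Lee and Liu (2026, Theorem 4.1) approximate every depth-$K_f$ ReLU network by an attention-only softmax Transformer with $3K_f$ layers. In their theorem, higher accuracy requires only larger attention scores. The head count, width and value norms stay fixed. We call an approximation with this property a *translation*.

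This property is stronger than universal approximation, where the network may grow as the error shrinks. It lets a Transformer inherit size bounds from ReLU approximation theory. Universality theorems therefore do not tell us how deep a translation must be.

Existing lower bounds do not tell us either. Here the input dimensions are fixed, while the head count may be any constant and the scores may be arbitrary real numbers. Counting bits or parameters gives no obstruction.

We show that the answer is three, independently of $K_f$.

**Contributions.** Inputs consist of $n$ tokens of dimension $d$. We prove three results.

- **A Three-Layer Translation (Theorem 4.1).** Every ReLU network has a translation with three attention layers. The inverse temperature is $O(\epsilon^{-1}\ln\epsilon^{-1})$, the same dependence on $\epsilon$ as in Hu et al. (2026). The price is a larger head count and width.
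- **A Two-Layer Lower Bound (Theorem 4.2).** For all $n\ge8$ and $d\ge488$, an explicit ReLU network has no two-layer translation. This remains true if the value weights may grow like $\exp(\epsilon^{-o(1)})$. This is our main technical result.
- **The Cost of Removing a Layer (Corollary 5.1).** With extra padding, two layers translate every ReLU network once there are $dn+1$ tokens. This count is optimal up to a constant factor.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the main theorems, and Section 5 draws their consequences. Section 6 sketches the lower bound and Section 7 concludes. The appendices contain full proofs.

## 2 Related Work

**Simulating Feedforward Networks by Attention.** Huben and Morris (2023) implement a SiLU neuron by one masked head and a bias token. Hu et al. (2025) prove universality theorems for softmax attention, and Hu et al. (2026) prove the translation theorem studied here. Gu, Yang and Zhou (2026) simulate maxout networks with three Transformer blocks per layer. They use attention for the maxima and also use feedforward sublayers. De Feo (2026) realizes networks exactly in the feedforward sublayers, after undoing the mixing caused by softmax. Our attention primitives are variants of those in these papers.

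**Shallow Representations of Piecewise Linear Functions.** Wang and Sun (2005) write every continuous piecewise linear function on $\mathbb R^D$ as a signed sum of maxima of $D+1$ affine functions. Hertrich et al. (2023) bound the number of terms, and Koutschan et al. (2023) show that $D+1$ arguments are needed.

The closest precedent for Theorem 4.1 is due to Khalife, Cheng and Basu (2024). They represent piecewise linear functions by two layers of exact threshold gates that switch affine functions on and off. Replacing such gates by sigmoids can leave a constant error near region boundaries. We obtain uniform convergence from a tournament that tolerates imprecise comparisons, in the sense of Ajtai et al. (2016).

**Lower Bounds for Transformers.** Many lower bounds concern one attention layer (Sanford, Hsu and Telgarsky, 2024; Amsel, Yehudai and Bruna, 2024; Hsu, 2026). For several layers, Chen, Peng and Wu (2024) treat decoders of bounded precision, and Dooley et al. (2026) study real-valued Transformers through VC dimension. We know of no earlier separation of two softmax layers from three in which a single target defeats every fixed head count at unrestricted temperature.

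Our proof borrows three classical ideas: differential equations for sums of ridge functions (Lin and Pinkus, 1993), growth bounds from bounded valency (Cartwright, 1935; Roytwarf and Yomdin, 1997), and the alternating-sum argument for functions of few bits (Minsky and Papert, 1969).

## 3 Preliminaries

**Notations.** The input is $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$, and $D=dn$. Errors are measured entrywise and uniformly on $[-1,1]^{d\times n}$. We write $[n]=\{1,\dots,n\}$ and $\sigma(s)=1/(1+e^{-s})$.

**ReLU Network.** A ReLU network $f:\mathbb R^{d\times n}\to\mathbb R^{d'\times n}$ of depth $K_f$ and width $W_f$ alternates $K_f$ affine maps with coordinatewise ReLUs. It is continuous, and it is affine on each of $R_f\le(W_f+1)^{DK_f}$ polyhedra that cover the input space.

**Softmax Attention Network.** We use the model of Hu et al. (2026), allowing $N\ge n+1$ tokens in total. Their model is the case $N=n+1$.

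**Definition 3.1 (Transformer).** Put $x_j=0$ for $n<j\le N$. The initial state has columns $(x_j,e_j)\in\mathbb R^{d+N}$ for $j\in[N]$. Each of $K$ layers applies
$$
Z\longmapsto\sum_{h=1}^H W_V^{(h)}Z\,\operatorname{Softmax}\big(\lambda Z^\top W_{KQ}^{(h)}Z\big),
$$
with softmax taken columnwise. The output consists of the first $n$ columns. The width $W$ bounds the number of rows of every state. The numbers $C_V$ and $C_{KQ}$ bound the Frobenius norms of the matrices $W_V^{(h)}$ and $W_{KQ}^{(h)}$. The entries of the softmax argument, including the factor $\lambda$, are called *scores*.

**Definition 3.2 (Translation).** A map $f$ has a *$K$-layer translation* if there are fixed $H,W,C_V$ such that $K$-layer Transformers within these bounds approximate $f$ arbitrarily well. Both $\lambda$ and $C_{KQ}$ are unrestricted.

## 4 Main Result: The Optimal Depth of Translation

We first remove the dependence of the depth on $K_f$.

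**Theorem 4.1 (Three Layers Suffice).** Let $f:\mathbb R^{d\times n}\to\mathbb R^{d'\times n}$ be a ReLU network. For every $\lambda\ge2$ there is a three-layer Transformer with inverse temperature $\lambda$, error at most $C_f\ln\lambda/\lambda$, and
$$
H,\ W=O\big(d'R_f^{(2D+1)(D+1)}\big).
$$
Its value matrices do not depend on $\lambda$, and $C_{KQ}\le C_f$. Here $O(\cdot)$ hides a factor depending on $d,n,N$, and $C_f$ depends only on $f$ and $N$.

*Proof.* See Appendix A.2. ∎

For the lower bound, cut $X$ into $8\times8$ blocks, starting at the top left corner and ignoring leftover rows and columns. Let $y_1(X),\dots,y_m(X)$ be the traces of $m$ distinct blocks, and define
$$
f_m(X)=\max\{0,y_1(X),\dots,y_m(X)\}.
$$
This is a convolution with stride eight, followed by ReLU and max pooling. A ReLU network of depth $O(\log m)$ computes it.

**Theorem 4.2 (Two Layers Do Not Suffice).** Suppose
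$$
4N-3\le m\le\lfloor d/8\rfloor\lfloor n/8\rfloor .
$$
For every $H$ there is $c=c(H,d,n,N)>0$ with the following property. Let $0<\epsilon\le c$, and let $g$ be a Transformer with at most two layers and $H$ heads per layer. If
$$
|g(X)_{1,1}-f_m(X)|\le\epsilon\quad\text{for all }X\in[-1,1]^{d\times n},
$$
then $C_V\ge\exp(\epsilon^{-c})$. No bound on $W$, $\lambda$ or $C_{KQ}$ is assumed.

*Proof.* Section 6 gives a sketch and Appendix B the full proof. ∎

**Corollary 4.1 (Optimal Depth).** Let $N=n+1$, $n\ge8$ and $d\ge488$. The least $K$ for which every ReLU network has a $K$-layer translation is three.

*Proof.* Since $\lfloor n/8\rfloor\ge n/15$ and $\lfloor d/8\rfloor\ge61$, there are more than $4n$ blocks. Apply Theorem 4.1, and Theorem 4.2 with $m=4n+1$. ∎

The table compares these statements for a fixed target as $\epsilon\to0$.

| Result | Target | Layers | Heads | $C_V$ | $\lambda$ |
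|---|---|---|---|---|---|
| Hu et al. (2026) | any ReLU network | $3K_f$ | $O(W_f)$ | $O(1)$ | $O(\epsilon^{-1}\ln\epsilon^{-1})$ |
| Theorem 4.1 | any ReLU network | $3$ | $\mathrm{poly}(R_f)$ for fixed $D$ | $O(1)$ | $O(\epsilon^{-1}\ln\epsilon^{-1})$ |
| Theorem 4.2 | $f_m$ | $2$ | any constant | $\ge\exp(\epsilon^{-c})$ | arbitrary |

## 5 Implications of the Depth Theorems

We now locate the boundary of two-layer translation up to constant factors.

### 5.1 The Pooling Size of Two Layers

**Proposition 5.1 (Pooling $N$ Values).** Suppose each entry of $f$ is a linear combination of maxima of at most $N$ affine functions. Then $f$ has a two-layer translation with error $O(1/\lambda)$.

*Proof.* See Appendix A.3. ∎

Thus two layers can always pool $N$ affine functions. By Theorem 4.2 they cannot always pool $4N-2$, however large the fixed head count is.

Proposition 5.1 also covers all ReLU networks with one hidden layer, so two layers are universal approximators. Translation therefore requires strictly more depth than universality.

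### 5.2 Trading a Layer for Padding Tokens

**Corollary 5.1 (Token Threshold).** Let $d,n\ge8$. If $N\ge dn+1$, every ReLU network has a two-layer translation. If $N\le dn/900$, some ReLU network has none.

*Proof.* The first claim follows from Lemma A.3 and Proposition 5.1. For the second, $\lfloor d/8\rfloor\lfloor n/8\rfloor\ge dn/225\ge4N$, so Theorem 4.2 applies. ∎

## 6 Proof Sketch of Theorem 4.2

All pieces of $f_m$ meet along the subspace $V=\{y_1=\dots=y_m=0\}$. We study a sequence of increasingly accurate networks near a generic point of $V$.

**Step 1: Rescaling.** The target is positively homogeneous, so we may zoom in at the origin by a power of $\epsilon$. For a generic power, each score difference becomes either nearly constant or polynomially large. Large gaps produce attention weights so small that the permitted value weights cannot amplify them.

**Step 2: A Rank Constraint.** A first-layer head tests all keys against the same query vector. Consequently, second-layer score differences solve a system of determinantal differential equations, which say that they are built from directions of rank at most two. In contrast, every nonzero linear combination of the block traces has rank at least eight.

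**Step 3: Each Comparison Reads Four Signs.** This mismatch forces every large score difference to have the sign of an analytic function that vanishes to order at most four along $V$. We choose $2^m$ test regions, one for each sign pattern of $(y_1,\dots,y_m)$. On these regions, each comparison of two keys depends on at most four of the $m$ signs.

**Step 4: An Alternating Sum.** Whether a given group of keys wins depends on at most $N-1$ comparisons, hence on fewer than $m$ signs. The alternating sum of the network's analytic branches over the test regions is therefore zero. The corresponding sum for $f_m$ is $\pm y_m$, a contradiction.

## 7 Concluding Remarks

In the model of Hu et al. (2026), the depth of a translation can be reduced from $3K_f$ to three, and in general no further. Two layers are limited by the number of keys, and no fixed number of heads makes up for this.

**Practicality.** Theorem 4.1 is a statement about depth. Its size bound is exponential in $K_f$ and grows rapidly with $dn$, so the layer-by-layer construction remains the economical one. Theorem 4.2 concerns attention-only networks. It does not cover feedforward sublayers, normalization or rotary encodings.

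**Future Directions.** Our proof uses compactness and gives no explicit value of $c$. We do not know whether two layers with a fixed head count can approximate $f_m$ arbitrarily well when $C_V$ is unrestricted. The optimal head count at depth three, and the optimal depth for small $n$ or $d$, also remain open.

## Impact Statement

These results concern the expressive power of a mathematical model, and we foresee no direct societal risk.

# Appendix

## A Proofs of the Upper Bounds

Appendix A.1 builds exact attention primitives and a robust formula for the maximum. Appendices A.2 and A.3 assemble them.

### A.1 Auxiliary Lemmas

In the next two lemmas, the value matrices are independent of $\lambda$, and the key–query matrices are bounded for $\lambda\ge2$.

**Lemma A.1 (Exact Mixing).** Suppose the last $N$ rows of $Z$ form $I_N$. If every column of $A\in\mathbb R^{N\times N}$ sums to one, then two heads compute $MZA$ exactly, for any given matrix $M$. In particular, a first layer with $O(nN)$ heads can write prescribed affine functions of $X$ into each column while retaining $I_N$.

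*Proof.* Choose $a>0$ so that $A_1=(A+a\mathbf 1\mathbf 1^\top)/(1+aN)$ has positive entries. Using the positional rows, give one head the scores $\ln(A_1)_{ji}$ and the value matrix $(1+aN)M$. Give the other zero scores and the value matrix $-aNM$. Their sum is $MZA$.

For the second claim, let column $j$ of $A$ be $e_l$ and let all other columns be $e_N$. Let $M$ read only the data rows. Since $x_N=0$, this writes a linear function of $x_l$ into column $j$ alone. Sum over $l\in[n]$ and $j\in[N]$. Constants and positional codes are obtained with $A=I_N$. ∎

Say that a state *carries* $w$ if its columns are $(w,e_j)$ for $j<N$ and $(0,e_N)$ for $j=N$.

**Lemma A.2 (Exact Gates).** Let a state carry $w$. Let $s$ be a scalar affine function, $L$ an affine map, and $Q\subseteq[N]$. Three heads write $\sigma(\lambda s(w))L(w)$ into the columns in $Q$, and zero into the others.

*Proof.* Give key $j$ and query $i$ the score
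$$
\lambda s(w)\mathbf 1_{j<N}\mathbf 1_{i\in Q}+\ln(N-1)\mathbf 1_{j=N}.
$$
This is bilinear in the two columns. Give key $j$ the value $L(w)\mathbf 1_{j<N}$, which is linear in its column. The head outputs $\sigma(\lambda s(w))L(w)$ on $Q$ and $L(w)/2$ elsewhere. Subtract the latter using Lemma A.1, with the columns of $A$ equal to $e_N$ on $Q$ and $e_1$ elsewhere. ∎

**Lemma A.3 (Wang and Sun, 2005; Hertrich et al., 2023).** Let a continuous function on $\mathbb R^D$ be affine on each of $R$ polyhedra covering $\mathbb R^D$. Then it is a linear combination of at most $2R^{(2D+1)(D+1)}$ maxima, each of at most $D+1$ affine functions.

*Proof.* Hertrich et al. write such a function as a difference of two maxima of at most $R^{2D+1}$ affine functions. They also write each such maximum as a linear combination of maxima over subsets of size at most $D+1$. ∎

The next lemma handles the region boundaries, where many gates may be partly open at once.

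**Lemma A.4 (A Uniform Formula for the Maximum).** Let $\ell_0,\dots,\ell_D$ be affine functions of $X$. Let $E$ be the set of pairs $e=(a,a')$ with $0\le a<a'\le D$. For $e\in E$ and $S\subseteq E$, put
$$
\beta_e=\sigma\big(\lambda(\ell_{a'}-\ell_a)\big),\qquad
A_S=\sigma\Big(\lambda\Big(\tfrac12-\sum_{e\in S}(1-\beta_e)\Big)\Big).
$$
There are affine functions $L_S$, independent of $\lambda$, such that uniformly on the cube and for $\lambda\ge2$,
$$
\sum_{S\subseteq E}A_SL_S=\max_a\ell_a+O(\ln\lambda/\lambda).
$$

*Proof.* Given $b\in\{0,1\}^E$, run a tournament with initial champion $0$. For $a'=1,\dots,D$, replace the current champion $a$ by $a'$ if $b_{(a,a')}=1$. Let $\Psi(b)$ be the affine function of the final champion. Define $L_S$ by the multilinear expansion
$$
\Psi(b)=\sum_{S\subseteq E}L_S\prod_{e\in S}b_e .
$$

Fix $X$ and put $\eta=2\ln\lambda/\lambda$. Let $T$ be the set of pairs with $|\ell_{a'}(X)-\ell_a(X)|\le\eta$. For $e\notin T$, fix $b_e$ to be the true outcome of the comparison. Then $|\beta_e-b_e|\le\lambda^{-2}$.

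If some $e\in S\setminus T$ has $b_e=0$, then $A_S\le e^{1-\lambda/2}$. Otherwise $|A_S-A_{S\cap T}|\le|E|/\lambda$. Hence
$$
\sum_SA_SL_S(X)=\sum_{R\subseteq T}A_Rc_R+O(1/\lambda),\qquad
c_R=\sum_{S:\,S\cap T=R}L_S(X)\prod_{e\in S\setminus T}b_e .
$$

The $c_R$ are the multilinear coefficients of $\Psi(b)(X)$ in the remaining variables $(b_e)_{e\in T}$. For every assignment of these variables, consistent or not, each match loses at most $\eta$. Thus $\Psi(b)(X)$ is always within $D\eta$ of $\max_a\ell_a(X)$.

In particular this holds for $c_\emptyset$. For nonempty $R$, Möbius inversion expresses $c_R$ as a sum of $2^{|R|}$ such values, half with each sign. Therefore $|c_R|\le2^{|R|}D\eta$. Finally, $0\le A_R\le1$ and $A_\emptyset=1-O(1/\lambda)$. ∎

### A.2 Main Proof of Theorem 4.1

Apply Lemma A.3 to each entry of $f$. Apply Lemma A.4 to each resulting maximum, repeating arguments if necessary.

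1. By Lemma A.1, the first layer produces a state carrying $\operatorname{vec}X$.
2. The second layer produces a state carrying $\operatorname{vec}X$ and all the numbers $\beta_e$. Use Lemma A.2 with $Q=[N-1]$. A constant $L$ gives $\beta_e$, and $s=0$ with $L(w)=2w$ copies the input. Lemma A.1 retains $I_N$.
3. The argument of each $A_S$ is $\lambda$ times an affine function of the carried vector. By Lemma A.2, the third layer adds the required multiple of $A_SL_S$ to the required output entry.

Each maximum uses $O(2^{|E|})$ heads and $O(|E|)$ rows, where $|E|=\binom{D+1}2$. This gives the size bound. All layers compute these expressions exactly, so Lemma A.4 gives the error bound. ∎

### A.3 Proof of Proposition 5.1

By adding heads, it suffices to write $\max_{j\le N}\ell_j$ into one output column $i$. The first layer writes $\ell_j(X)$ into column $j$.

One second-layer head uses these numbers as values, with scores $\lambda\ell_j(X)$ for query $i$ and zero scores for the other queries. Its output at $i$ equals $\lambda^{-1}\ln\sum_je^{\lambda\ell_j}$ minus $\lambda^{-1}$ times the entropy of its attention weights. It is therefore within $\ln N/\lambda$ of the maximum.

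The other queries receive the affine function $N^{-1}\sum_j\ell_j$. The first layer stores its negative in those columns, and the second layer adds this correction by Lemma A.1. ∎

## B Proof of the Lower Bound

Appendix B.1 proves three general lemmas. Appendix B.2 describes the limiting behavior of the scores, and Appendix B.3 derives the contradiction.

By Lemma A.1, a one-layer network can be extended by a copying layer at a constant cost in $H$ and $C_V$. We therefore assume exactly two layers.

### B.1 Auxiliary Lemmas

Write $y=(y_1,\dots,y_m)$ and $V=\ker y$. For $I\subseteq[n]$ with $|I|\le3$, write $X=(x_I,X')$, where $X'$ consists of the columns outside $I$. Let $\partial'$ be the matrix of partial derivatives with respect to $X'$. Its entries commute, so its minors are well-defined differential operators.

Every block has at least five diagonal entries in $X'$. Hence $X'\mapsto y(0,X')$ is onto $\mathbb R^m$, and $V$ projects onto the space of the variables $x_I$.

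By a *second-layer difference* we mean the difference $F$ between the scores that query $1$ gives to two keys $j,j'$ in one second-layer head. We associate with it the set $I=\{1,j,j'\}\cap[n]$.

**Lemma B.1 (Rank Constraint).** Every $3\times3$ minor of $\partial'$ annihilates $F$.

*Proof.* Fix $x_I$, and consider a first-layer head at a query in $\{1,j,j'\}$. Its scores are $u^\top x_l+b_l$, with $u$ and $b_l$ now constant. A coordinate of its values is $w^\top x_l+c_l$. The corresponding output is
$$
\frac{d}{ds}\Big|_{s=0}\ln\sum_l\exp\big((u+sw)^\top x_l+b_l+sc_l\big).
$$

The function $F$ is a linear combination of products of two such outputs. Each product is a mixed parameter derivative of smooth functions of the form $\psi(U^\top X')$, with $U\in\mathbb R^{d\times2}$. On these functions, $\partial'$ factors as $U$ times a matrix of commuting operators with two rows. Its $3\times3$ minors therefore vanish. Differentiating in the parameters preserves this. ∎

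Let $G$ be a nonzero entire function that is real on real inputs. Let $\mu(G)$ be the least order of a partial derivative of $G$ that does not vanish identically on $V$.

At $p\in V$, any derivative of order $\mu(G)$ that involves a direction in $V$ vanishes. The Taylor term of degree $\mu(G)$ is therefore $G_p(y(X-p))$ for a homogeneous polynomial $G_p$ on $\mathbb R^m$. We have $G_p\ne0$ for all $p$ in a dense open subset of $V$.

**Lemma B.2 (Transversality).** Let $|I|\le3$.

(a) If $q$ is a nonzero real polynomial and the matrix $\partial'q$ has rank at most four at every real point, then $q$ does not vanish identically on $V$.

(b) Suppose that for each $x_I$ in a nonempty open set there is a matrix $\rho$ such that all $5\times5$ minors of $\partial'$ annihilate $e^{\langle\rho,X'\rangle}G(x_I,X')$. Then $\mu(G)\le4$.

*Proof.* (a) Suppose $\mu=\mu(q)\ge1$, and choose $p\in V$ with $q_p\ne0$. As $s\to0$,
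$$
s^{1-\mu}\,\partial'q(p+sY)\longrightarrow\sum_a(\partial_aq_p)(y(Y))\,\partial'y_a .
$$
For some $Y$, one coefficient on the right is nonzero. The corresponding block contains a nonzero multiple of $I_5$. A limit of matrices of rank at most four cannot contain such a submatrix.

(b) Since $V$ projects onto the variables $x_I$, we can choose $p\in V$ with $G_p\ne0$ and $p_I$ in the given open set. A homogeneous constant-coefficient operator that annihilates an analytic function annihilates its lowest Taylor term. So all $5\times5$ minors annihilate $G_p(y(0,X'))$.

Take any $a_1,\dots,a_5\in[m]$, with repetitions allowed. Choose five distinct residues modulo eight that avoid the residues of the columns in $I$. In block $a_k$, select the diagonal entry with the $k$th residue.

These five entries lie in distinct rows and columns. In the submatrix they determine, every other entry has different row and column residues, so it lies on no block diagonal. The corresponding minor therefore acts on functions of $y$ as $\pm\partial_{a_1}\cdots\partial_{a_5}$. All fifth derivatives of $G_p$ vanish, so its degree is at most four. ∎

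**Sequences.** From now on, all objects may depend on $t\in\mathbb N$, and we usually omit this index. We fix a nonprincipal ultrafilter on $\mathbb N$ and take all limits along it. Assertions about sequences are meant for a set of indices in the ultrafilter. Thus every sequence in a compact metric space converges.

Write $\|u\|$ for the supremum of $|u|$ on the closed unit polydisc in $\mathbb C^{d\times n}$. We use three terms for sequences of functions.

- A sequence is *small* if, on each bounded polydisc, its members are holomorphic and tend uniformly to zero.
- The *tame* sequences form the smallest ring that contains all sequences of real polynomials of bounded degree, and that contains $e^w$ and $1/(1+w)$ whenever it contains a small $w$. The polynomial coefficients may be unbounded.
- A tame sequence $u$ is *flat* if $u-u(0)$ is small.

If $u_1,\dots,u_k$ are flat, then $\sum_je^{u_j}=(1+w)\sum_je^{u_j(0)}$ with $w$ small and tame. Hence the reciprocal of this sum is tame, and so is the softmax of $(u_1,\dots,u_k)$.

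**Lemma B.3 (Normalized Limits).** If $u$ is tame and nonzero, then $u/\|u\|$ converges locally uniformly to a nonzero entire function. In particular, a tame sequence is small if $\|u\|\to0$, or if it tends to zero at every point of a nonempty open subset of $\mathbb R^{d\times n}$.

*Proof.* We use two classical results.

- In a family of sets definable using real polynomials and restricted analytic functions, the number of connected components is uniformly bounded (van den Dries, 1986).
- If $\psi(z)=\sum_ja_jz^j$ is holomorphic and takes each value at most $k$ times in $|z|<1$, then $|\psi(z)|\le C_k\max_{j\le k}|a_j|$ for $|z|\le1/2$ (Cartwright, 1935).

Fix $r\ge1$, and put $\psi(z)=u(2rzY)$ for $Y$ in the unit polydisc. The sequence $u$ is given by one finite expression whose real coefficients depend on $t$. For $|z|<1$, every argument $w$ of $e^w$ or $1/(1+w)$ in this expression has modulus at most $1/2$.

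The level sets of all these functions $\psi$ therefore belong to one definable family. A nonconstant holomorphic function has discrete level sets. So for some $k$ independent of $t$ and $Y$, each $\psi$ is constant or takes every value at most $k$ times.

Cauchy's estimate gives $|a_j|\le(2r)^j\|u\|$. Hence $u/\|u\|$ is bounded on the polydisc of radius $r$. Montel's theorem gives an entire limit of norm one.

For the last claim, evaluate at a point of the open set where this limit is nonzero. This shows that $\|u\|\to0$. ∎

### B.2 Limits of the Scores

Suppose Theorem 4.2 fails for some $H$. Then there are two-layer networks $g_t$ with $H$ heads, errors at most $\epsilon_t\in(0,1/t]$, and $C_{V,t}\le\exp(\epsilon_t^{-1/t})$.

For a sequence of numbers $a$, define
$$
\nu(a)=\lim\frac{\ln|a_t|}{\ln(1/\epsilon_t)}\in[-\infty,\infty].
$$
Call $a$ *large* if $\nu(a)>0$. Call it *negligible* if $|a_t|\le\exp(-\epsilon_t^{-\gamma})$ for some $\gamma>0$. Call a tame sequence $u$ *steep* if $\|u-u(0)\|$ is large. In that case $\|u\|$ is also large.

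Let $s^h_{li}$ be the first-layer score of key $l$ for query $i$ in head $h$. It is a polynomial of degree at most two in $x_l$ and $x_i$. Put $\Delta_{hi}=\sum_le^{s^h_{li}}$ and $\alpha^h_{li}=e^{s^h_{li}}/\Delta_{hi}$.

Clearing denominators in the second-layer difference for keys $j,j'$ gives
$$
F=\frac1\Delta\sum_\iota P_\iota e^{\phi_\iota},\qquad
\Delta=\prod_h\prod_{i\in\{1,j,j'\}}\Delta_{hi}^2. \tag{B.1}
$$
The index set is finite and does not depend on $t$ or on the width. Each $P_\iota$ is a real polynomial of degree at most two. Each $\phi_\iota$ is a fixed integer combination of scores with queries in $\{1,j,j'\}$. In particular, it is affine in $X'$ when $x_I$ is fixed.

**Choice of Scale.** Let $\mathcal L$ be the countable collection of the following sequences:

- all integer combinations of first-layer scores;
- all quotients obtained from (B.1) by keeping a subset of the numerator terms and a nonempty subset of the terms of each $\Delta_{hi}$.

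Choose $\theta\in(0,1)$ such that $\nu(\partial^\pi u(0))\ne|\pi|\theta$ for every $u\in\mathcal L$ and every nonzero multi-index $\pi$. Only countably many values of $\theta$ are excluded.

Replace $X$ by $\epsilon^\theta X$ in all these functions, and multiply the network output by $\epsilon^{-\theta}$. We keep the same notation. Lemma B.1 and (B.1) still hold, and the rescaling has two further consequences.

First, every nonconstant Taylor coefficient at zero of a member of $\mathcal L$ now has $\nu\ne0$. If $u$ is tame and nonconstant, Lemma B.3 shows that $\|u-u(0)\|$ is comparable to one such coefficient. Therefore
$$
\text{every tame member of }\mathcal L\text{ is flat or steep.} \tag{B.2}
$$

Second, $f_m$ is positively homogeneous and $\epsilon^{1-\theta}\to0$. So at every real $X$, the rescaled output entry satisfies
$$
g(X)=\sum_{k,j,h,l}\beta^k_j(X)\,\alpha^h_{lj}(X)\,\ell_{khl}(X)\longrightarrow f_m(X). \tag{B.3}
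$$
Here $\beta^k_j$ is the weight that query $1$ gives to key $j$ in second-layer head $k$. The $\ell_{khl}$ are affine, with coefficients $O(\epsilon^{-1}C_V^2)$. By our assumption on $C_V$, negligible changes to the attention weights do not affect the limit in (B.3).

**Lemma B.4 (First Layer).** There are a complex ball $U_0$ centered on $V$ and nonempty key sets $J_{hi}$ with the following properties. Score differences within $J_{hi}$ are flat. If $\widetilde\Delta_{hi}$ and $\widetilde\alpha^h_{li}$ are obtained by restricting the softmax to $J_{hi}$, then $\widetilde\alpha^h_{li}$ is tame. Moreover, $\Delta_{hi}/\widetilde\Delta_{hi}-1$ and $\alpha^h_{li}-\widetilde\alpha^h_{li}$ are uniformly negligible on $U_0$.

*Proof.* For fixed $h,i$, call two keys equivalent if the norm of their score difference is not large. By (B.2), such a difference is flat.

Any other difference has a nonzero normalized limit, which is a polynomial in at most three tokens. It does not vanish identically on $V$, because $V$ projects onto those tokens. Choose $p_0\in V$ where none of these finitely many polynomials vanishes.

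Let $l_0$ be a key of maximal score at $p_0$, and let $J_{hi}$ be its class. For $l\notin J_{hi}$, the normalized limit of $s^h_{li}-s^h_{l_0i}$ is negative at $p_0$. Its real part stays below a negative constant on a sufficiently small complex ball. On that ball, $e^{s^h_{li}-s^h_{l_0i}}$ is uniformly negligible. Flatness gives $|e^{-s^h_{l_0i}}\widetilde\Delta_{hi}|\ge1/2$ there and shows that the $\widetilde\alpha^h_{li}$ are bounded and tame. The claims follow. ∎

We cannot discard the negligible first-layer weights inside a second-layer score, because the scores are unrestricted and can amplify them. The next lemma accounts for this.

**Lemma B.5 (Second Layer).** There are a point $p\in V\cap U_0$, a real neighborhood $U\subseteq U_0$ of $p$, and a dense open set $\Omega\subseteq U$ such that every second-layer difference $F$ is of one of two types.

- *Soft.* There is a flat $\widetilde F$ such that, at every $X\in\Omega$, the number $F(X)$ is not large and $F(X)-\widetilde F(X)$ is negligible.
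- *Hard.* There is an entire function $G$ with $\mu(G)\le4$ and $G_p\ne0$ such that, at every $X\in\Omega$, the number $F(X)$ is large and has the sign of $G(X)\ne0$.

*Proof.* Steps 1–3 treat one difference $F$. Step 4 chooses $p$ for all of them.

**Step 1: Grouping the exponentials.** Group the indices in (B.1) by declaring $\iota$ and $\iota'$ equivalent when $\phi_\iota-\phi_{\iota'}$ is flat. Form $\widetilde\Delta$ from the factors $\widetilde\Delta_{hi}$. For each class $\kappa$, put
$$
F_\kappa=\widetilde\Delta^{-1}\sum_{\iota\in\kappa}P_\iota e^{\phi_\iota}.
$$
Discard the classes with $F_\kappa=0$. If none remains, then $F=0$ is soft.

Factor one exponential out of the numerator and one out of each $\widetilde\Delta_{hi}$. What remains is tame. After normalizing it, we obtain
$$
F_\kappa=e^{\Phi_\kappa}u_\kappa,\qquad \|u_\kappa\|=1,\qquad u_\kappa\to G_\kappa\ne0 .
$$
Here $u_\kappa$ is tame, $G_\kappa$ is entire, and $\Phi_\kappa$ is a real constant plus an integer combination of first-layer scores. The function $\Phi_\kappa$ is affine in $X'$ for fixed $x_I$.

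By (B.2), $\Phi_\kappa-\Phi_{\kappa'}$ is steep for distinct classes. Let $q_{\kappa\kappa'}$ be its normalized limit, a nonzero polynomial. Let $\Omega_F$ be the set of real points of $U_0$ at which all $q_{\kappa\kappa'}$ and all $G_\kappa$ are nonzero. It is open and dense in the real part of $U_0$.

At each $X\in\Omega_F$, exactly one class *leads*, meaning that $q_{\kappa\kappa'}(X)>0$ for all $\kappa'\ne\kappa$. Since $F=(\widetilde\Delta/\Delta)\sum_{\kappa'}F_{\kappa'}$, the leading class satisfies
$$
F(X)/F_\kappa(X)-1\ \text{ is negligible},\qquad e^{-\Phi_\kappa}F\to G_\kappa . \tag{B.4}
$$
The convergence is uniform on a complex neighborhood of $X$, so derivatives converge too. Call a class *visible* if it leads somewhere in $\Omega_F$. It then leads on a nonempty open set.

**Step 2: Visible exponents have low rank.** Let $\kappa$ lead at $X$. Put $\xi=\partial'\Phi_\kappa(X)$, with singular values $\omega_1\ge\omega_2\ge\cdots$. Let the columns of $B$ and $B'$ be its first three left and right singular vectors.

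By the Cauchy–Binet formula and Lemma B.1, $\det(B^\top\partial'B')$ annihilates $F$. Since $\Phi_\kappa$ is affine in $X'$, on the slice through $X$ with $x_I$ fixed we get
$$
\det\big(\operatorname{diag}(\omega_1,\omega_2,\omega_3)+B^\top\partial'B'\big)\big(e^{-\Phi_\kappa}F\big)=0 .
$$
If $\omega_3\to\infty$, divide by $\omega_1\omega_2\omega_3$. The operator then tends to the identity, and (B.4) gives $G_\kappa(X)=0$. This is impossible, so $\omega_3$ is bounded. Hence
$$
\partial'\Phi_\kappa(X)=\zeta+\rho,\qquad \operatorname{rank}\zeta\le2,\qquad \rho\text{ bounded}. \tag{B.5}
$$

This conclusion extends to a dense set of all real $X$. To see this, let $M_k(X)$ be the vector of $k\times k$ minors of $\partial'\Phi_\kappa(X)$. If $M_3$ vanishes identically, there is nothing to prove.

Otherwise $M_2$ and $M_3$ are nonzero polynomial maps of bounded degree. Outside the zero sets of their normalized limits, $\omega_3(X)$ is comparable to $|M_3(X)|/|M_2(X)|$. It is therefore comparable to the ratio of the coefficient norms of $M_3$ and $M_2$, with constants that depend on $X$ but not on $t$. This ratio is bounded, because $\kappa$ leads on an open set.

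Now divide by the norms, which tend to infinity. For distinct visible classes, $\partial'q_{\kappa\kappa'}$ has rank at most four on a dense set, and hence everywhere. Similarly, if $\kappa$ is visible and $\Phi_\kappa$ is steep, its normalized limit $q_\kappa$ satisfies $\operatorname{rank}\partial'q_\kappa\le2$. By Lemma B.2(a), none of these polynomials vanishes identically on $V$.

**Step 3: Visible coefficients have low order.** Let $\kappa$ lead at $X$, fix the corresponding $x_I$, and use (B.5).

A $5\times5$ minor of $\partial'-\zeta$ expands into products of $k\times k$ minors of $\partial'$ and $(5-k)\times(5-k)$ minors of $\zeta$. Only terms with $k\ge3$ survive, and these annihilate $F$. Thus all $5\times5$ minors of $\partial'$ annihilate $e^{-\langle\zeta,X'\rangle}F$.

On the slice, this function is a constant multiple of $e^{\langle\rho,X'\rangle}e^{-\Phi_\kappa}F$. By (B.4), the same minors annihilate $e^{\langle\lim\rho,X'\rangle}G_\kappa(x_I,X')$ near $X$. By analyticity they do so on the whole slice. This holds for an open set of $x_I$, so Lemma B.2(b) gives $\mu(G_\kappa)\le4$.

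**Step 4: Choosing the point.** Choose $p\in V\cap U_0$ such that, for every $F$ and all of its visible classes, the numbers $q_{\kappa\kappa'}(p)$ and $q_\kappa(p)$ and the forms $(G_\kappa)_p$ are nonzero whenever they are defined. These are finitely many dense open conditions.

Take a real neighborhood $U\subseteq U_0$ of $p$ on which these polynomials $q_{\kappa\kappa'}$ and $q_\kappa$ keep their signs. Put $\Omega=U\cap\bigcap_F\Omega_F$.

For each $F$, a leading class is visible by definition, and the order among the visible classes is constant on $U$. So a single class $\kappa$ leads throughout $\Omega$. By (B.2), $\Phi_\kappa$ is steep or flat. If it is flat, then $F_\kappa$ is tame and $F_\kappa/\|F_\kappa\|\to G_\kappa$. Using (B.4), we have four cases.

- If $\Phi_\kappa$ is steep and $q_\kappa(p)>0$, then $F$ is hard with $G=G_\kappa$.
- If $\Phi_\kappa$ is steep and $q_\kappa(p)<0$, then $F(X)$ is negligible for each $X\in\Omega$. So $F$ is soft with $\widetilde F=0$.
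- If $\Phi_\kappa$ is flat and $\|F_\kappa\|$ is large, then $F$ is hard with $G=G_\kappa$.
- If $\Phi_\kappa$ is flat and $\|F_\kappa\|$ is not large, then $F_\kappa\in\mathcal L$ is flat by (B.2). So $F$ is soft with $\widetilde F=F_\kappa$. ∎

### B.3 Main Proof of Theorem 4.2

**Branches of a Head.** Fix a second-layer head $k$. Call two keys equivalent if their score difference is soft. This is an equivalence relation, since a sum of two sequences that are not large is not large. Choose a representative of each class $J$.

For distinct classes $J,J'$, let $G_{JJ'}$ be the function that Lemma B.5 assigns to the difference of their representatives. At $X\in\Omega$, the indicator that $J$ contains the highest score is
$$
\chi_{k,J}(X)=\prod_{J'\ne J}\mathbf 1\{G_{JJ'}(X)>0\}. \tag{B.6}
$$
This product has at most $N-1$ factors.

When $\chi_{k,J}(X)=1$, the keys outside $J$ have negligible weight. The weights inside $J$ differ negligibly from the softmax of the flat functions $\widetilde F$, taken relative to the representative of $J$.

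Substitute this softmax and the weights $\widetilde\alpha$ into the contribution of head $k$ to (B.3). The result is a tame sequence $T_{k,J}$, and
$$
\sum_{k,J}\chi_{k,J}(X)\,T_{k,J}(X)\longrightarrow f_m(X)\qquad(X\in\Omega). \tag{B.7}
$$

**Test Regions.** For $\varsigma\in\{\pm1\}^m$ and $0<\tau<1$, put $y^\varsigma=(\varsigma_a\tau^{5^a})_{a\le m}$. Distinct monomials of degree at most four receive distinct powers of $\tau$.

Fix $\tau$ so small that, for each function $G$ occurring in (B.6), one monomial of $G_p$ dominates the sum of the others at all the points $y^\varsigma$. Then $G_p(y^\varsigma)$ is nonzero, and its sign depends on at most four coordinates of $\varsigma$.

Choose matrices $Y^\varsigma$ with $y(Y^\varsigma)=y^\varsigma$. For a sufficiently small fixed $s>0$, each point $p+sY^\varsigma$ lies in $U$, and each $G$ has the sign of $G_p(y^\varsigma)$ there. These signs persist on a ball $B_\varsigma\subseteq U$ around that point.

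Thus $\chi_{k,J}$ has a constant value $\chi_{k,J}(\varsigma)$ on $B_\varsigma$. This value depends on at most $4(N-1)<m$ coordinates of $\varsigma$. Summing first over a coordinate on which it does not depend gives
$$
\sum_\varsigma\varsigma_1\cdots\varsigma_m\,\chi_{k,J}(\varsigma)=0. \tag{B.8}
$$

After shrinking $B_\varsigma$, the target equals a linear function $f_\varsigma$ on it. Namely, $f_\varsigma=y_a$ if $a$ is the first index with $\varsigma_a=1$, and $f_\varsigma=0$ if there is no such index.

**The Contradiction.** Put $T_\varsigma=\sum_{k,J}\chi_{k,J}(\varsigma)T_{k,J}$. By (B.7), the tame sequence $T_\varsigma-f_\varsigma$ tends to zero on the nonempty open set $B_\varsigma\cap\Omega$. By Lemma B.3, it tends to zero everywhere. Therefore (B.8) gives
$$
0=\sum_\varsigma\varsigma_1\cdots\varsigma_m\,T_\varsigma\ \longrightarrow\ \sum_\varsigma\varsigma_1\cdots\varsigma_m\,f_\varsigma .
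$$

In the last sum, pair the terms that differ only in $\varsigma_m$. Every pair cancels except the one with $\varsigma_1=\dots=\varsigma_{m-1}=-1$. The sum is therefore $(-1)^{m-1}y_m$, which is not the zero function. This contradiction proves Theorem 4.2. ∎
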